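\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\cR{{\mathcal R}}
\def\cK{{\mathcal K}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cD{{\mathcal D}}
\def\hS{\hat{\Sigma}}
\def\tS{\tilde{\Sigma}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}}

\begin{document}

\title{Precise minimax covariance error -- a cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The spectral norm error of the Gaussian sample covariance is known precisely. We determine how much \emph{any} estimator can improve on it in the worst case, when the sample size $n$ is large compared with the (effective) dimension. For centered Gaussians of effective rank at most $r$, in any dimension $d\geq 2r$, and for $r\ll n\ll r^{5/2}$, the minimax value of $\mE\|\tS-\Sigma\|/\|\Sigma\|$ is
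\[
2\sqrt{\frac rn}-\Big(\frac35(3\pi)^{2/3}+o(1)\Big)\Big(\frac rn\Big)^{5/6}.
\]
The sample covariance has the term $+r/n$ in place of the second one.

Over all $d\times d$ covariances, whenever $d\to\infty$ and $n/d\to\infty$, the best estimator lowers the worst-case value of $\mE\|\hS-\Sigma\|_\star/\|\Sigma\|$ by the fraction $(\frac35(9\pi^2/2)^{1/3}+o(1))(d/n)^{1/3}$. This holds for every unitarily invariant norm $\|\cdot\|_\star$, with the same constant and the same estimator. The estimators are explicit eigenvalue shrinkers. The constants come from an exactly solvable game whose payoff involves the free Fisher information of the spectrum.

\vspace*{0.2in} \noindent {\bf Index Terms: Covariance estimation; Minimax error; Effective rank; Free Fisher information}.

\section{Introduction}

Let $\hS$ be the sample covariance of $n$ independent draws from $\mathcal N(0,\Sigma)$ in $\mR^d$. Stojnic \cite{Sto26} recently used Random Duality Theory (RDT) to compute the limit of $\mE\|\hS-\Sigma\|$ when $n/d$ is fixed. The purpose of such a formula is to say exactly how much accuracy a given number of samples buys, which bounds with unspecified constants cannot do.

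A formula for $\hS$ answers this question for one estimator. Here we answer it for the best estimator, in the oversampled regime and in the worst case over $\Sigma$. The leading term turns out to be that of $\hS$. The next term has a different order of magnitude, and we find it together with its constant.

\subsection{Relevant prior work}

\topic{Error of the sample covariance:} Koltchinskii and Lounici \cite{KL17} showed that the order of $\mE\|\hS-\Sigma\|/\|\Sigma\|$ is governed by the effective rank $r=r(\Sigma)=\tr\Sigma/\|\Sigma\|$. Han \cite{Han22} obtained the first-order value of the error, and from it the bound
\begin{equation}\label{eq:han}
\frac{\mE\|\hS-\Sigma\|}{\|\Sigma\|}\leq\Big(1+\frac{C}{\sqrt r}\Big)\Big(2\sqrt{\frac rn}+\frac rn\Big),
\end{equation}
which is asymptotically attained at $\Sigma=I$. Precise results have also been derived through free probability \cite{BCSH24} and through RDT \cite{Sto26}.

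\topic{Minimax bounds:} The order $\sqrt{r/n}$ is optimal among all estimators \cite{Lou14,MVS24}. Ma and Wu \cite{MW15} determined minimax orders for general unitarily invariant norms. These lower bounds hold up to constant factors, so they cannot separate $\hS$ from an optimal estimator.

\topic{Eigenvalue shrinkage:} Improving $\hS$ by adjusting its eigenvalues goes back to Stein \cite{Ste86}. For the Frobenius loss, the best adjustment involves the Hilbert transform of the sample spectrum \cite{LP11,LW12}, and the same is true in additive matrix denoising \cite{BABP16}. For the spectral norm, optimal shrinkers within natural classes were found for finite-rank perturbations of the identity \cite{DGJ18,DF22}.

\topic{Second-order minimaxity:} Levit \cite{Lev80} and Bickel \cite{Bic81} proved that a normal mean in $[-1,1]$, observed at noise level $\sigma\to0$, has minimax squared error $\sigma^2(1-\pi^2\sigma^2+o(\sigma^2))$. The constant $\pi^2$ is the least Fisher information of a prior on $[-1,1]$. We borrow their plan, which is to perturb the natural estimator by the score of a least informative prior. Their expansions concern a fixed number of parameters. In our problem the number of parameters grows and the loss is not smooth. Voiculescu's free Fisher information \cite{Voi93} takes the place of the classical one.

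\subsection{Our contributions}

All data in this paper are Gaussian. Set
\begin{equation}\label{eq:const}
L=\Big(\frac{9\pi^2}{2}\Big)^{1/3},\qquad c_1=\frac35L\approx2.125,\qquad c_0=2^{1/3}c_1=\frac35(3\pi)^{2/3}\approx2.677 .
\end{equation}
\begin{itemize}
\item \emph{Effective rank} (Theorem \ref{thm:main1}). For $d\geq2r$ and $r\ll n\ll r^{5/2}$, the minimax counterpart of (\ref{eq:han}) is $2\sqrt{r/n}-(c_0+o(1))(r/n)^{5/6}$. The estimator needs to know neither $r$ nor $\|\Sigma\|$.
\item \emph{All invariant norms} (Theorem \ref{thm:main2}). For $d\to\infty$ and $n/d\to\infty$, with errors measured in units of $\|\Sigma\|$, the minimax error is $1-(c_1+o(1))(d/n)^{1/3}$ times the worst-case error of $\hS$. One estimator achieves this in all unitarily invariant norms at once.
\item \emph{Matrix denoising} (Theorem \ref{thm:den}). The same tools give a matrix version of the Bickel--Levit theorem, for large $d$ and for noise that is small but not exponentially small in $d$.
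\end{itemize}

The exponent has a simple explanation. The noise in $\hS$ is largest when all eigenvalues equal $\|\Sigma\|$, but such a spectrum is easy to exploit by shrinkage. Spreading the eigenvalues over a window of relative width $w$ lowers the noise by a fraction of order $w$. It also limits the gain from shrinkage to a fraction of order $d/(nw^2)$. The two effects balance at $w=(d/n)^{1/3}$.

The resulting gain can be much smaller than the random fluctuations of the error. Moreover, a Wishart matrix is close to a Gaussian one in total variation only when $n\gg d^3$ \cite{BDER16}. We therefore work in finite dimensions, with couplings in spectral norm. The two main ingredients are a perturbation formula for expected matrix norms (Theorem \ref{thm:iso}) and an expansion of the posterior distribution (Theorem \ref{thm:bayes}).

\section{Minimax covariance error -- mathematical preliminaries}

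Let the rows of $X\in\mR^{n\times d}$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\neq0$, and let $\hS=\frac1nX^TX$. We write $\|\cdot\|$ for the spectral norm, $\tau=\frac1d\tr$, and $\circ$ for the entrywise product. By $\|\cdot\|_\star$ we denote any unitarily invariant norm, normalized by $\|I\|_\star=1$. Then $\tau(|T|)\leq\|T\|_\star\leq\|T\|$ for every matrix $T$. The quantities of interest are
\begin{equation}\label{eq:risks}
\cR(n,r)=\inf_{\tS}\sup_{r(\Sigma)\leq r}\frac{\mE\|\tS-\Sigma\|}{\|\Sigma\|},\quad
\cR_\star(n,d)=\inf_{\tS}\sup_{\Sigma}\frac{\mE\|\tS-\Sigma\|_\star}{\|\Sigma\|},\quad
\delta_\star(n,d)=\sup_{\Sigma}\frac{\mE\|\hS-\Sigma\|_\star}{\|\Sigma\|}.
\end{equation}
The infima run over all measurable functions of $X$, and the dependence of $\cR$ on $d$ is suppressed. The last supremum is attained at $\Sigma=I$, since $\|\Sigma^{1/2}T\Sigma^{1/2}\|_\star\leq\|\Sigma\|\|T\|_\star$.

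For a random matrix or scalar $T$, we write $T=O(a)$ if $(\mE\|T\|^p)^{1/p}\leq C_pa$ for every $p\geq1$. Such bounds can be multiplied, by H\"older's inequality, and they are preserved by conditional expectations. Constants may depend on the auxiliary functions and accuracy parameters fixed along the way. They never depend on $n,d,r,\Sigma$ or $\|\cdot\|_\star$.

Throughout, $G$ is a symmetric $d\times d$ matrix with independent entries $G_{ij}\sim\mathcal N(0,1+\delta_{ij})$, $i\leq j$, and $Z=G/\sqrt d$. We have $Z=O(1)$ and $\tau(Z)=O(1/d)$. Since $\|Z\|_\star\geq\tau(Z^2)/\|Z\|$, the quantity $\mE\|Z\|_\star$ is bounded below by a positive absolute constant. Jensen's inequality gives, for deterministic symmetric $A,D,D'$,
\begin{equation}\label{eq:mono}
\mE\|A+D\circ G\|_\star\leq\mE\|A+D'\circ G\|_\star\qquad\text{if } 0\leq D_{ij}\leq D'_{ij}\text{ for all }i,j .
\end{equation}
We first replace the sampling noise by a Gaussian matrix.

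\begin{lemma}\label{lem:couple}
For all $n,d,\Sigma$, one can couple $\hS$ and $G$ so that
\[
\hS=\Sigma+n^{-1/2}\,\Sigma^{1/2}G\Sigma^{1/2}+O(\tr\Sigma/n).
\]
Moreover, $\Sigma^{1/2}G\Sigma^{1/2}=O(\sqrt{\|\Sigma\|\tr\Sigma})$.
\end{lemma}

\begin{proof}
We may take $\Sigma=\diag(x_1\geq\dots\geq x_d)$. Put $t=\tr\Sigma$, so that $jx_j\leq t$. Bartlett's decomposition (Gram--Schmidt applied to the columns of a standard Gaussian matrix) gives
\[
n\hS=\Sigma^{1/2}(D+F\Pi)(D+F\Pi)^T\Sigma^{1/2}.
\]
Here $F$ is strictly lower triangular with standard normal entries, and $\Pi$ projects onto the first $\min(n,d)$ coordinates. The matrix $D$ is diagonal, with $D_j\sim\chi_{k_j}$ and $k_j=(n-j+1)_+$. All these entries are independent.

For a $k$-dimensional Brownian motion $B$, It\^o's formula gives $|B_1|^2=k+2\int_0^1|B_s|d\beta_s$ with a scalar Brownian motion $\beta$. Since $|B_s|-\sqrt{ks}=O(1)$, the Burkholder--Davis--Gundy inequality lets us replace $|B_s|$ by $\sqrt{ks}$ at a cost $O(1)$. Hence we can arrange $D_j^2=k_j+\sqrt{2k_j}\,\xi_j+O(1)$, with standard normals $\xi_j$ independent of each other and of $F$. Set $G=F+F^T+\sqrt2\diag(\xi)$. Then
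\[
(D+F\Pi)(D+F\Pi)^T-nI-\sqrt nG=\big(D^2-nI-\sqrt{2n}\diag(\xi)\big)+F(D-\sqrt nI)+(D-\sqrt nI)F^T+F\Pi F^T .
\]
The rows $2^l\leq i<2^{l+1}$ of $F$ form a block of squared norm $O(2^l)$. Therefore $\|\Sigma^{1/2}F\|^2=O(\sum_l2^lx_{2^l})=O(t)$. Next, $n-k_j\leq j$ and $\sqrt n-\sqrt{k_j}\leq\sqrt j$. So both $|D_j^2-n-\sqrt{2n}\xi_j|$ and $(D_j-\sqrt n)^2$ are at most $2j+\zeta_j$, where $0\leq\zeta_j=O(1)$. Finally,
\[
\max_jx_j(2j+\zeta_j)\leq2t+\sum_jx_j\zeta_j=O(t).
\]
After multiplication by $\Sigma^{1/2}$ on both sides, each of the four terms above is thus $O(t)$. The last claim follows from $\|\Sigma^{1/2}F\|^2=O(t)$ and $\sum_jx_j\xi_j^2=O(t)$.
\end{proof}

In particular, for $n\geq d$,
\begin{equation}\label{eq:delta}
\delta_\star(n,d)=\sqrt{d/n}\;\mE\|Z\|_\star\,\big(1+O(\sqrt{d/n})\big).
\end{equation}

We also need a standard matrix Taylor formula. Let $\psi$ be smooth, with $\psi'$ equal to a constant plus a compactly supported function. Then $\psi'(u)=\int e^{\mathrm itu}m(dt)$ with $\int(1+|t|)\,|m|(dt)<\infty$, and
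\begin{equation}\label{eq:fourier}
\psi^{[1]}(u,v)\triangleq\frac{\psi(u)-\psi(v)}{u-v}=\int\!\!\int_0^1e^{\mathrm istu}\,e^{\mathrm i(1-s)tv}\,ds\,m(dt),\qquad\psi^{[1]}(u,u)=\psi'(u).
\end{equation}
The derivative of $U\mapsto\psi(U)$ on symmetric matrices is $D\psi_U(T)=\iint e^{\mathrm istU}Te^{\mathrm i(1-s)tU}ds\,m(dt)$. In an eigenbasis of $U$ it multiplies $T_{ij}$ by $\psi^{[1]}(u_i,u_j)$. Since $\|e^{\mathrm itU}-e^{\mathrm itU'}\|\leq|t|\|U-U'\|$, we get
\begin{equation}\label{eq:taylor}
\|D\psi_U(T)\|\leq C\|T\|,\qquad\|\psi(U+T)-\psi(U)-D\psi_U(T)\|\leq C\|T\|^2 .
\end{equation}

\section{Characterizing the minimax error}

The analysis has four steps:
\begin{enumerate}
\item \emph{Solving the underlying scalar game}
\item \emph{Constructing and linearizing the estimator}
\item \emph{Upper-bounding its error}
\item \emph{Lower-bounding the error of every estimator.}
\end{enumerate}
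The bounds are matched in Section \ref{sec:match}.

\subsection{Solving the underlying scalar game}

One player picks a probability measure $\mu$ on $[0,\infty)$, which describes the rescaled distances of the eigenvalues from the top of the spectrum. The other picks a shrinkage profile $\psi$. We call $\psi$ an \emph{$M$-profile} if it is smooth and nondecreasing on $\mR$, and $\psi'$ has compact support in $(-\infty,M)$. For $\kappa\in\{\frac12,1\}$, the payoff to the second player is
\begin{equation}\label{eq:J}
J_\kappa(\mu,\psi)=\kappa\int(u\wedge M)\,d\mu+\iint\psi^{[1]}\,d\mu\,d\mu-\frac12\Var_\mu(\psi).
\end{equation}

For a bounded, compactly supported probability density $\rho$, define its Hilbert transform and its free Fisher information \cite{Voi93} by
\[
\cH\rho(u)=\mathrm{p.v.}\!\int\frac{\rho(v)}{u-v}\,dv,\qquad\Phi(\rho)=\frac{4\pi^2}{3}\int\rho^3 .
\]
Squaring the Cauchy transform of $\rho$ gives the classical identity $2\cH(\rho\,\cH\rho)=(\cH\rho)^2-\pi^2\rho^2$. For $\psi=2\cH\rho$ it yields
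\begin{equation}\label{eq:tricomi}
\int\psi^{[1]}(u,v)\rho(v)\,dv=\frac{\psi(u)^2}{4}+\pi^2\rho(u)^2\quad\text{a.e.},\qquad\qquad\iint\psi^{[1]}\rho\,\rho=\Phi(\rho).
\end{equation}
For the second formula, note that $\iint\psi^{[1]}\rho\rho=\int\psi^2\rho$ by the antisymmetry of $\cH$, and integrate the first formula against $\rho$.

The solution of the game is the pair
\begin{equation}\label{eq:saddle}
\rho_*(u)=\frac{3}{2L}\sqrt{1-\frac uL}\quad(0\leq u\leq L),\qquad
\psi_*(u)=\frac6L\Big(1-\int_0^1\frac{1-u/L}{1-s^2(1-u/L)}\,ds\Big)\quad(u>0).
\end{equation}
With $b=|1-u/L|^{1/2}$, one has $\psi_*=\frac6L(1-b\operatorname{artanh}b)$ for $u\leq L$ and $\psi_*=\frac6L(1+b\arctan b)$ for $u\geq L$. Since $\psi_*$ is unbounded, we truncate it. For $\eps\in(0,1)$, choose a smooth $\chi\geq\eps/2$ with $0\leq\chi'\leq1$, with $\chi(u)=u+\eps$ on $[0,1/\eps]$, and with $\chi'$ compactly supported in $(-\infty,2/\eps)$. Put
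\begin{equation}\label{eq:profile}
\psi_{\kappa,\eps}(u)=\kappa^{1/3}\psi_*\big(\chi(\kappa^{1/3}u)\big).
\end{equation}

\begin{theorem}\label{thm:game}
Let $\kappa\in\{\frac12,1\}$ and $\eta>0$.

(i) For small $\eps$, the function $\psi_{\kappa,\eps}$ is an $M$-profile with $M=2\kappa^{-1/3}/\eps$, and $J_\kappa(\mu,\psi_{\kappa,\eps})\geq\kappa^{2/3}c_1-\eta$ for every probability measure $\mu$ on $[0,\infty)$.

(ii) There is a probability density $\rho\in C^\infty(\mR)$, positive exactly on $(0,\kappa^{-1/3}L)$, such that $\kappa\int u\rho+\frac12\Phi(\rho)\leq\kappa^{2/3}c_1+\eta$.
\end{theorem}

\begin{proof}
The change of variable $u\mapsto\kappa^{1/3}u$ reduces both claims to $\kappa=1$. By the choice of $L$,
\[
\pi^2\rho_*(u)^2=\frac{L-u}{2}\ \text{ on }[0,L],\qquad\int u\rho_*=\frac25L,\qquad\Phi(\rho_*)=\frac25L .
\]
Thus $\int u\rho_*+\frac12\Phi(\rho_*)=c_1$, and (ii) follows by approximating $\rho_*$ in $L^3$.

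For $0<u<L$, the substitution $v=L(1-\beta^2)$ gives $2\cH\rho_*(u)=\frac6L\,\mathrm{p.v.}\int_0^1\frac{\beta^2d\beta}{\beta^2-b^2}=\psi_*(u)$. From (\ref{eq:saddle}),
\begin{equation}\label{eq:kernel}
\psi_*^{[1]}(u,v)=\frac{6}{L^2}\int_0^1\frac{ds}{\big(1-s^2(1-u/L)\big)\big(1-s^2(1-v/L)\big)} .
\end{equation}
This kernel on $(0,\infty)^2$ is positive, decreasing in each variable, and positive semidefinite. By (\ref{eq:tricomi}),
\[
2\int\psi_*^{[1]}(u,v)\rho_*(v)\,dv=\frac12\psi_*(u)^2+L-u
\]
on $(0,L)$. Both sides are real analytic on $(0,\infty)$, so the identity holds for all $u>0$. Let $\nu$ be a probability measure with compact support in $(0,\infty)$. Expanding $\iint\psi_*^{[1]}\,d(\nu-\rho_*)\,d(\nu-\rho_*)\geq0$ gives
\begin{equation}\label{eq:saddleineq}
\int u\,d\nu+\iint\psi_*^{[1]}\,d\nu\,d\nu-\frac12\int\psi_*^2\,d\nu\;\geq\;L-\Phi(\rho_*)=c_1 .
\end{equation}
Take for $\nu$ the image of $\mu$ under $\chi$, and let $\psi=\psi_*\circ\chi$. For $u\geq0$ we have $u\wedge M\geq\chi(u)-\eps$. Also, $\Var_\mu\psi\leq\int\psi_*^2d\nu$. If $u,v\in[0,1/\eps]$, then $\psi^{[1]}(u,v)=\psi_*^{[1]}(\chi(u),\chi(v))$. For all other $u,v\geq0$, we have $\psi^{[1]}(u,v)\geq0$ and
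\[
\psi_*^{[1]}(\chi(u),\chi(v))\leq\psi_*^{[1]}(\eps,1/\eps)\leq C\sqrt\eps,
\]
with an absolute constant $C$. Hence $J_1(\mu,\psi)\geq c_1-\eps-C\sqrt\eps$.
\end{proof}

\subsection{Constructing and linearizing the estimator}

Fix an $M$-profile $\psi$ and let $s=\|\hS\|$. The estimator is
\begin{equation}\label{eq:est}
\tS=\hS+s\hat\sigma^4\Big(\psi(\hat U)-\tr\big(\hat P\psi(\hat U)\big)I\Big),\qquad\hat U=\frac{I-\hS/s}{\hat\sigma^2}.
\end{equation}
We use two versions of it, one for the effective rank and one for the dimension:
\begin{align*}
\textbf{(E)}\qquad&\hat\sigma=\Big(\frac{\tr\hS}{ns}\Big)^{1/6},&&\hat P=\hS/\tr\hS,&&r=r(\Sigma),&&P=\Sigma/\tr\Sigma;\\
\textbf{(D)}\qquad&\hat\sigma=(d/n)^{1/6},&&\hat P=I/d,&&r=d,&&P=I/d .
\end{align*}
The quantities $r$, $P$ and $\sigma=(r/n)^{1/6}$ appear only in the analysis. Both versions are equivariant under scalings and rotations, so we take $\Sigma=\diag(x_1,\dots,x_d)$ with $\|\Sigma\|=1$.

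\begin{lemma}\label{lem:lin}
Let $\sigma$ be sufficiently small. There are deterministic $u_i\geq0$ with $x_i\leq1-\sigma^2u_i+C\sigma^3$ such that the following holds. Put $\mu=\sum_iP_{ii}\delta_{u_i}$ and $A_i=\psi(u_i)-\int\psi\,d\mu$. Then
\begin{equation}\label{eq:lin}
\frac{\tS-\Sigma}{\sigma^3}=\cE+O\big(\sigma^3+\sigma^2r^{-1/2}\big),\qquad
\cE_{ij}=\sqrt{\frac{x_ix_j}{r}}\,\big(1-\sigma^2\psi^{[1]}(u_i,u_j)\big)G_{ij}+\sigma A_i\delta_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Let $T=\Sigma^{1/2}G\Sigma^{1/2}/\sqrt r$. Lemma \ref{lem:couple} gives $T=O(1)$ and $\hS=\Sigma+\sigma^3T+O(\sigma^6)$. Hence $\bar s=\mE s$ lies in $[1,1+C\sigma^3]$. Gaussian concentration of $\|\Sigma+\sigma^3T\|$ gives $s-\bar s=O(\sigma^3r^{-1/2}+\sigma^6)$. Define $U=\diag(u_i)=(\bar sI-\Sigma)/\sigma^2$. Then
\[
(sI-\hS)/\sigma^2=U-\sigma T+O(\sigma r^{-1/2}+\sigma^4).
\]

Both $s$ and $\tr\hS/\tr\Sigma$ equal $1+O(\sigma^3)$. They therefore lie in $[\frac12,\frac32]$ outside an event of probability at most $C_p\sigma^p$, for every $p$. That event contributes $O(\sigma^3)$ to (\ref{eq:lin}), because $\tS=O(1)$ and $\cE=O(1)$. We work on its complement.

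There, $s\hat\sigma^4=\sigma^4(1+O(\sigma^3))$, and $\hat U$ is $(sI-\hS)/\sigma^2$ multiplied by a scalar $\theta$ with $\log\theta=O(\sigma^3)$. As $u\psi'(u)$ is bounded, $|\psi(\theta u)-\psi(u)|\leq C|\log\theta|$. With (\ref{eq:taylor}), this gives
\begin{equation}\label{eq:psihat}
\psi(\hat U)=\psi(U)-\sigma D\psi_U(T)+O(\sigma^2+\sigma r^{-1/2}).
\end{equation}

It remains to treat the centering term. Adding a constant to $\psi$ does not change $\tS$, so we assume $\psi=0$ on $[M,\infty)$. In version (E), $\psi(\hat U)$ then involves only eigenvalues of $\hS$ above $\frac14$, and so it has rank at most $6r$. Consequently, $|\tr((\hS-\Sigma)\psi(\hat U))|\leq Cr\|\hS-\Sigma\|$, and
\[
\tr(\hat P\psi(\hat U))=\tr(P\psi(\hat U))+O(\sigma^3).
\]
In version (D) this holds trivially. Finally, $\tr(P\,D\psi_U(T))=\sum_iP_{ii}\psi'(u_i)T_{ii}=O(r^{-1/2})$. Inserting these facts and (\ref{eq:psihat}) into (\ref{eq:est}) proves (\ref{eq:lin}).
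\end{proof}

\subsection{Upper-bounding the error}

\subsubsection{Spectral norm -- a random dual}

As in \cite{Han22,Sto26}, we compare the error with a process driven by a Gaussian vector. We use the Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT07}: of two bounded Gaussian processes with equal means, the one with smaller mean-square increments has the smaller expected supremum. The increment estimate below follows van Handel \cite{vH17}, and the resulting bound has the form of Lehner's formula \cite{Leh99}.

\begin{theorem}\label{thm:ub1}
For every $\eta>0$ there are $\eps$ and $C_\eta$ such that version (E), with $\psi=\psi_{1/2,\eps}$, satisfies
\begin{equation}\label{eq:ub1}
\frac{\mE\|\tS-\Sigma\|}{\|\Sigma\|}\leq2\sqrt{\frac rn}-(c_0-\eta)\Big(\frac rn\Big)^{5/6}+C_\eta\Big(\frac rn+\frac1{\sqrt n}\Big),\qquad r=r(\Sigma),
\end{equation}
for all $n$, $d$ and $\Sigma\neq0$.
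\end{theorem}

\begin{proof}
Choose $\eps$ by Theorem \ref{thm:game}(i) and let $\|\Sigma\|=1$. Since $s\hat\sigma^4\leq s+\tr\hS/n$, Lemma \ref{lem:couple} bounds the left side by $C(1+r/n)$. By enlarging $C_\eta$, we may thus assume that $\sigma$ is small.

The function $\psi^{[1]}$ extends continuously to $[0,\infty]^2$. Split $[0,\infty)$ into $k$ intervals, with $k$ depending only on $\psi$ and $\eta$, so that $\psi^{[1]}$ varies by at most $\eta$ on each product of two intervals. Let $K_{ij}\geq0$ be its infimum over the product containing $(u_i,u_j)$, and put $B_{ij}=(1-\sigma^2K_{ij})^2\in[0,1]$. Let $\cE'$ be $\cE$ with $\psi^{[1]}(u_i,u_j)$ replaced by $K_{ij}$. By (\ref{eq:mono}), $\mE\|\cE\|\leq\mE\|\cE'\|$.

For a unit vector $v$, write $w=\Sigma^{1/2}v$ and
\[
F(v)=\sum_{i,j}\sqrt{B_{ij}}\,G_{ij}w_iw_j,\qquad\beta_j=\Big(\sum_iB_{ij}w_i^2\Big)^{1/2},\qquad\nu_a=\sum_{i:\ u_i\text{ in the $a$-th interval}}w_i^2 .
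\]
Then $v^T\cE'v=r^{-1/2}F(v)+\sigma\sum_jA_jv_j^2$. For a second unit vector $v'$, set $p=w+w'$, $m=w-w'$ and $q=\sum_{i,j}B_{ij}p_im_ip_jm_j$. From $w_iw_j-w_i'w_j'=\frac12(p_im_j+m_ip_j)$ we get
\[
\mE(F(v)-F(v'))^2=\sum_{i,j}B_{ij}p_i^2m_j^2+q\leq\sum_j(\beta_j+\beta_j')^2m_j^2+q .
\]
From $2(\beta_jw_j-\beta_j'w_j')=(\beta_j+\beta_j')m_j+(\beta_j-\beta_j')p_j$ we get
\[
4\sum_j(\beta_jw_j-\beta_j'w_j')^2\geq\sum_j(\beta_j+\beta_j')^2m_j^2+2q .
\]
Since $B$ is constant on blocks, $|q|\leq k\sum_a(\nu_a-\nu_a')^2$. The increments of $\pm F$ are therefore dominated by those of
\[
F_u(v)=2\sum_j\beta_jw_jg_j+\sqrt k\sum_a\nu_ag_a',
\]
where $g$ and $g'$ are independent standard normal vectors.

For any numbers $h_j\in[\frac12,2]$, the arithmetic--geometric mean inequality gives
\[
\frac2{\sqrt r}\sum_j\beta_jw_jg_j\leq\sum_jv_j^2\Big(\frac1{h_j}+x_j\sum_iB_{ij}P_{ii}h_ig_i^2\Big).
\]
As $j$ varies, the inner sum takes at most $k$ different values. Each has variance at most $8\sum_iP_{ii}^2\leq8/r$. The Sudakov--Fernique inequality now yields
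\begin{equation}\label{eq:lehner}
\mE\lambda_{\max}(\pm\cE')\leq\max_j\Big(\frac1{h_j}\pm\sigma A_j+x_j\sum_iB_{ij}P_{ii}h_i\Big)+\frac C{\sqrt r}.
\end{equation}

Write $\langle f\rangle=\sum_iP_{ii}f_i$, so that $\langle A\rangle=0$. We choose
\[
\frac1{h_j}=1\mp\sigma A_j+\sigma^2\phi_j,\qquad\phi_j=u_j\wedge M+2\sum_iK_{ij}P_{ii}.
\]
Then $h_j=1\pm\sigma A_j+\sigma^2(A_j^2-\phi_j)+O(\sigma^3)$, and
\[
\sum_iB_{ij}P_{ii}h_i=1+\sigma^2\langle A^2-\phi\rangle-2\sigma^2\sum_iK_{ij}P_{ii}+O(\sigma^3).
\]
Since $x_j\leq1-\sigma^2(u_j\wedge M)+C\sigma^3$, every expression under the maximum in (\ref{eq:lehner}) is at most
\[
2+\sigma^2\langle A^2-\phi\rangle+C\sigma^3\leq2-2\sigma^2\big(J_{1/2}(\mu,\psi)-\eta\big)+C\sigma^3\leq2-(c_0-4\eta)\sigma^2+C\sigma^3 .
\]
Both $\lambda_{\max}(\cE')$ and $\lambda_{\max}(-\cE')$ have variance at most $2/r$, by Gaussian concentration. So the same bound holds for $\mE\|\cE'\|$, up to $C/\sqrt r$. Multiplying by $\sigma^3$ and using Lemma \ref{lem:lin} gives (\ref{eq:ub1}) with $4\eta$ in place of $\eta$.
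\end{proof}

\subsubsection{All invariant norms -- averaging over rotations}

The preceding argument is tied to the spectral norm. It also loses the gain once $\sigma^2$ falls below $r^{-1/2}$. The next theorem has neither limitation, because its remainder is proportional to $\sigma^2$. It says that a small anisotropic perturbation of $Z$ acts on every expected norm as a change of scale. The proof uses integration by parts on the orthogonal group, in the manner of the Schwinger--Dyson equations of \cite{CGM09}.

\begin{theorem}\label{thm:iso}
Let $A$ be real diagonal, with $\tau(A)=0$ and $\|A\|\leq\Lambda$. Let $K$ be real symmetric, of the form $K_{ij}=\int a_\theta(i)b_\theta(j)\,m(d\theta)$, where $|a_\theta|,|b_\theta|\leq1$ and $m$ is a complex measure of total variation at most $\Lambda$. Put $\bar K=d^{-2}\sum_{i,j}K_{ij}$. For $\sigma\leq\sigma_0(\Lambda)$,
\[
\Big|\,\mE\|Z+\sigma A-\sigma^2K\circ Z\|_\star-\Big(1+\frac{\sigma^2}2\tau(A^2)-\sigma^2\bar K\Big)\mE\|Z\|_\star\Big|\leq C_\Lambda\,\sigma^2\Big(\sigma+\frac1d\Big).
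\]
\end{theorem}

\begin{proof}
For $0\leq t\leq\sigma$, let $M_t=Z+tA-t^2K\circ Z$. Fix $t$, take an independent Haar orthogonal matrix $Q$, and set $W=QM_tQ^T$. Then $W=O(1)$ and $\tau(W)=O(1/d)$. For a diagonal matrix $a$, write $a_Q=QaQ^T$, and let
\[
\cK_Q(T)=Q\big(K\circ(Q^TTQ)\big)Q^T=\int(a_\theta)_Q\,T\,(b_\theta)_Q\,m(d\theta).
\]
This map is self-adjoint for the trace inner product, and $\|\cK_Q(T)\|\leq\Lambda\|T\|$. Let $\mE'$ denote conditional expectation given $W$.

\emph{Step 1: integration by parts.} Given $W$, the log-density of $Q$ with respect to Haar measure is, up to a constant,
\[
\ell(Q)=-\frac d4\big\|(1-t^2\cK_Q)^{-1}(W-tA_Q)\big\|_F^2 .
\]
Let $E_{ij}$ be the matrix units and $\Xi_{ij}=E_{ij}-E_{ji}$. Let $\partial_{ij}$ be the derivative along $Q\mapsto e^{s\Xi_{ij}}Q$ at $s=0$. Since $\ell$ depends only on $Q^TWQ$,
\[
\partial_{ij}\ell=-\frac d2\tr\big(R\,[W,\Xi_{ij}]\big)=d\,[R,W]_{ij},\qquad R=(1-t^2\cK_Q)^{-2}(W-tA_Q)=W-tA_Q+O(t^2).
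\]
For a matrix function $F$ of $Q$ and $W$, put $\cD F=\frac1d\sum_{i,j}E_{ji}\,\partial_{ij}F$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\mE'\,\cD F=\mE'\big([R,W]F\big),\qquad[R,W]=-t[A_Q,W]+O(t^2).
\end{equation}
To evaluate $\cD$ we use
\[
\partial_{ij}a_Q=[\Xi_{ij},a_Q],\qquad\frac1d\sum_{i,j}E_{ji}\,T\,\Xi_{ij}=\tau(T)I-\frac1dT^T .
\]
For bounded diagonal matrices $a$ and $b$, these give
\begin{align*}
\cD\,b_Q&=b_Q-\tau(b)I,\\
\cD\big(\tau(a_QW)\,b_Q\big)&=\tau(a_QW)\big(b_Q-\tau(b)I\big)+O(1/d),\\
\cD(a_QWb_Q)&=a_QWb_Q-\tau(a)Wb_Q+\tau(a_QW)\,b_Q-\tau\big(W(ba)_Q\big)I+O(1/d).
\end{align*}

\emph{Step 2: conditional means.} Let $\gamma=t+1/d$. By (\ref{eq:ibp}), each of the three left sides has conditional mean $O(t)$. The first line gives $\mE'b_Q=\tau(b)I+O(\gamma)$, and hence $\mE'\tau(b_QW)=O(\gamma)$, for every bounded diagonal $b$. The second line then gives $\mE'(\tau(a_QW)b_Q)=O(\gamma)$. The third gives
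\begin{equation}\label{eq:aWb}
\mE'(a_QWb_Q)=\tau(a)\tau(b)\,W+O(\gamma).
\end{equation}
Integrating (\ref{eq:aWb}) against $m$ yields $\mE'\cK_Q(W)=\bar KW+O(\gamma)$. Next, $\cD A_Q=A_Q$ holds exactly, because $\tau(A)=0$. So (\ref{eq:ibp}) and (\ref{eq:aWb}) yield
\[
\mE'A_Q=t\,\mE'\big(WA_Q^2-A_QWA_Q\big)+O(t^2)=t\,\tau(A^2)W+O(t\gamma).
\]
Since $\dot M_t=A-2tK\circ M_t+O(t^2)$, we conclude that
\begin{equation}\label{eq:velocity}
\mE'\big(Q\dot M_tQ^T\big)=t\big(\tau(A^2)-2\bar K\big)W+O(t\gamma).
\end{equation}

\emph{Step 3: differentiating the norm.} The matrix $M_t$ has a density on the symmetric matrices. The norm is therefore almost surely differentiable at $M_t$ and at $W$. Its gradient $N(W)$ satisfies $\langle N(W),W\rangle=\|W\|_\star$ and $|\langle N(W),T\rangle|\leq\|T\|$. For $\varphi(t)=\mE\|M_t\|_\star$, the invariance of the norm and (\ref{eq:velocity}) give
\[
\varphi'(t)=\mE\big\langle N(W),Q\dot M_tQ^T\big\rangle=t\big(\tau(A^2)-2\bar K\big)\varphi(t)+O\big(t(t+1/d)\big).
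\]
Since $\varphi(t)=\varphi(0)+O(t)$, integration over $[0,\sigma]$ completes the proof.
\end{proof}

We apply this to version (D). There $r=d$, and $A=\diag(A_i)$ satisfies $\tau(A)=0$ and $\tau(A^2)=\Var_\mu\psi$. Set
\[
K_{ij}=\frac{u_i\wedge M+u_j\wedge M}2+\psi^{[1]}(u_i,u_j)-C\sigma .
\]
For a suitable $C$ we have $0\leq\sqrt{x_ix_j}\,(1-\sigma^2\psi^{[1]}(u_i,u_j))\leq1-\sigma^2K_{ij}$. By (\ref{eq:fourier}), $K$ has the form required in Theorem \ref{thm:iso}. Combining that theorem with (\ref{eq:mono}) and Lemma \ref{lem:lin}, we obtain for small $\sigma$, every $\Sigma$ and every norm,
\begin{equation}\label{eq:ub2}
\frac{\mE\|\tS-\Sigma\|_\star}{\|\Sigma\|}\leq\sigma^3\,\mE\|Z\|_\star\Big(1-\sigma^2J_1(\mu,\psi)+C\sigma^2\big(\sigma+d^{-1/2}\big)\Big).
\end{equation}

\subsection{Lower-bounding the error of every estimator}

We now put a prior on $\Sigma$ and show that the posterior is spread out by the matching amount.

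\subsubsection{A prior with a prescribed spectrum}\label{sec:prior}

Let $\rho\in C^\infty(\mR)$ be a probability density that is positive exactly on a bounded interval $(a_-,a_+)$. Put
\[
V(u)=2\int\log|u-v|\,\rho(v)\,dv+R(u).
\]
Here $R$ is smooth, vanishes on $[a_-,a_+]$, is positive elsewhere, and is chosen so that $V(u)=u^2/2$ for large $|u|$. In the lower bounds, $\psi$ stands for $V'$. It satisfies (\ref{eq:taylor}) and equals $2\cH\rho$ on $[a_-,a_+]$. Hence $\iint\psi^{[1]}\rho\rho=\Phi(\rho)$.

Let $U$ be a real symmetric $d\times d$ matrix with density proportional to $\exp(-\frac d2\tr V(U))$. The conditions on $R$ say that $\rho$ is the equilibrium measure of $V$, with a strictly positive effective potential off its support. We use the large deviation principles for the empirical spectral measure \cite[Theorem 2.6.1]{AGZ10} and for the extreme eigenvalues \cite[Proposition 2.1]{BG13}. They imply that for every $\eps>0$ and every bounded continuous $f$, there is $c>0$ such that, for large $d$,
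\begin{equation}\label{eq:ldp}
\mP\Big(\Big|\tau(f(U))-\int f\rho\Big|>\eps\Big)+\mP\big(\mathrm{spec}\,U\not\subset[a_--\eps,a_++\eps]\big)\leq e^{-cd}.
\end{equation}

We will control spectral norms through Langevin dynamics, an idea familiar from \cite{GS09}. Its first use is the bound $U=O(1)$. Let $\mathcal B$ be a two-sided symmetric matrix Brownian motion, with $\mathcal B_1$ distributed as $Z$. The law of $U$ is stationary for $dU_t=-\psi(U_t)dt+\sqrt2\,d\mathcal B_t$. For the stationary solution,
\[
U_0=\sqrt2\int_{-\infty}^0e^s\,d\mathcal B_s-\int_{-\infty}^0e^s\big(\psi(U_s)-U_s\big)ds .
\]
The first term is distributed as $Z$, and the second is bounded in norm.

\subsubsection{A convexity bound}

\begin{lemma}\label{lem:convex}
Let $Y=O(1)$ be a symmetric matrix determined by the data, with a rotation invariant law and with eigenvalues $y_i$. For $\theta\in\{0,1\}$, set
\[
\cK(T)=\frac\theta2(YT+TY)+\frac12D\psi_Y(T),\qquad\bar K=\mE\,\frac1{2d^2}\sum_{i,j}\Big(\theta(y_i+y_j)+\psi^{[1]}(y_i,y_j)\Big).
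\]
Suppose that $\Gamma=O(1)$, that $Z$ is independent of the data, and that
\begin{equation}\label{eq:gammacond}
\mE(\Gamma\mid\text{data},Z)=Z-\sigma^2\cK(Z)+O(\sigma^3).
\end{equation}
Then, for every matrix $F$ determined by the data and every event $\cG$,
\[
\mE\big(\|\Gamma+F\|_\star\mathbf 1_\cG\big)\geq(1-\sigma^2\bar K)\,\mE\|Z\|_\star-C\Big(\sigma^3+\frac{\sigma^2}d+\sqrt{\mP(\cG^c)}\Big).
\]
\end{lemma}

\begin{proof}
Let $q=\mP(\cG^c)$. If $q>0$, put $t=q^{-1/2}$ and replace $F$ by $F'=F\,\mathbf 1\{\|F\|_\star\leq2t\}$. On $\{\|\Gamma\|\leq t\}$, this does not increase $\|\Gamma+F\|_\star$. The event $\cG^c\cup\{\|\Gamma\|>t\}$ has probability at most $Cq$, so it contributes at most $C\sqrt q$ to $\mE\|\Gamma+F'\|_\star$. It thus suffices to bound $\mE\|\Gamma+F\|_\star$ from below for arbitrary $F$.

Apply Jensen's inequality with (\ref{eq:gammacond}). Then use the symmetry $Z\mapsto-Z$ and the triangle inequality to remove $F$. Finally, apply Jensen's inequality to average over the data. The result is
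\[
\mE\|\Gamma+F\|_\star\geq\mE\|Z-\sigma^2(\mE\cK)(Z)\|_\star-C\sigma^3 .
\]
The self-adjoint map $\mE\cK$ commutes with orthogonal conjugations. It therefore acts as a scalar $k_0=O(1)$ on multiples of $I$, and as a scalar $k_1$ on traceless symmetric matrices. The eigenvalues of $\cK$ are $\frac12(\theta(y_i+y_j)+\psi^{[1]}(y_i,y_j))$ for $i\leq j$. Taking traces shows that $k_1=\bar K+O(1/d)$. As $\tau(Z)=O(1/d)$, we get $(\mE\cK)(Z)=\bar KZ+O(1/d)$, and the claim follows.
\end{proof}

\subsubsection{Handling the posterior}

Let $\sigma=(d/n)^{1/6}$. Our prior is
\begin{equation}\label{eq:prior}
\Sigma^{-1}=\Theta=I+\sigma^2U,\qquad\text{with $U$ as in Section \ref{sec:prior}, conditioned on }\Theta\succ0 .
\end{equation}
For small $\sigma$, the conditioning event has probability at least $\frac12$. So $U=O(1)$ and (\ref{eq:ldp}) remain valid, with different constants.

\begin{theorem}\label{thm:bayes}
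Under the prior (\ref{eq:prior}), every estimator $\tS$ and every event $\cG\subset\{\|\Sigma\|\leq2\}$ determined by $\Sigma$ satisfy
\[
\mE\big(\|\tS-\Sigma\|_\star\mathbf 1_\cG\big)\geq\sigma^3\,\mE\|Z\|_\star\Big(1-\sigma^2\Big(\int u\rho+\frac12\Phi(\rho)+o(1)\Big)-C\sqrt{\mP(\cG^c)}\Big).
\]
Here $o(1)\to0$ as $\min(d,n/d)\to\infty$, uniformly in $\tS$, $\cG$ and the norm.
\end{theorem}

\begin{proof}
\emph{Step 1: size estimates.} The matrix $W=\Theta^{1/2}\hS\Theta^{1/2}$ is the sample covariance of standard normal vectors, so $W=I+O(\sigma^3)$. By \cite[Proposition 10.4]{HMT11}, for $n-d\geq4$ and $t\geq1$,
\[
\mP\Big(\|W^{-1}\|^{1/2}\geq\frac{en}{n-d+1}\,t\Big)\leq t^{-(n-d+1)} .
\]
Each fixed moment of $\|W^{-1}\|$ is therefore bounded once $d$ and $n/d$ are large. Only finitely many moments are used in this proof, and we write $W^{-1}=O(1)$ in this sense. It follows that $\hS^{-1}=\Theta+O(\sigma^3)$, and
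\begin{equation}\label{eq:Y}
Y\triangleq\frac{\hS^{-1}-I}{\sigma^2}=U+O(\sigma),\qquad\hS^{-1/2}=I+O(\sigma^2).
\end{equation}

\emph{Step 2: a diffusion that preserves the posterior.} The posterior density of $\Theta$ on the positive definite cone is proportional to
\[
(\det\Theta)^{n/2}\exp\Big(-\frac n2\tr(\hS\Theta)-\frac d2\tr V(U)\Big).
\]
This is a tilted Wishart density with $m=n+d+1$ degrees of freedom. We may therefore write $\Theta=\hS^{-1/2}b^Tb\,\hS^{-1/2}$, where $b\in\mR^{m\times d}$ has conditional density proportional to $\exp(-\frac n2\|b\|_F^2-\frac d2\tr V(U))$, and $U=(\Theta-I)/\sigma^2$ is a function of $b$.

Given the data, let $(b_t)_{t\in\mR}$ be the stationary Langevin diffusion for this density:
\[
db_t=-\big(b_t+\sigma^4b_t\Psi_t\big)dt+\sqrt{2/n}\,dB_t,\qquad\Psi_t=\hS^{-1/2}\psi(U_t)\hS^{-1/2}.
\]
Here $B$ is a standard $m\times d$ Brownian motion, independent of the data. The diffusion does not explode, since $\tr(b_t^Tb_t\Psi_t)=\tr(\Theta_t\psi(U_t))$ is bounded below. For each $t$, the pair $(\Theta_t,X)$ has the law of $(\Theta,X)$. Also, $b_t^Tb_t$ has the same eigenvalues as $\Theta_t^{1/2}\hS\Theta_t^{1/2}$. Step 1 thus gives, uniformly in $t$,
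\[
b_t=O(1),\qquad(b_t^Tb_t)^{-1}=O(1),\qquad U_t=O(1),\qquad\Psi_t=\psi(U_t)+O(\sigma^2)=O(1).
\]
We identify $\Theta$ with $\Theta_0$.

\emph{Step 3: expansion.} Let $g_t=\sqrt{2/n}\int_{-\infty}^te^{s-t}dB_s$. This is a stationary Ornstein--Uhlenbeck process with $\mathcal N(0,1/n)$ entries, independent of the data. Variation of constants gives
\begin{equation}\label{eq:duhamel}
b_t=g_t-\sigma^4\int_{-\infty}^te^{s-t}b_s\Psi_s\,ds=g_t+O(\sigma^4).
\end{equation}
Put $Z_t=(g_t^Tg_t-\frac mnI)/\sigma^3=O(1)$, and note that $m/n=1+O(\sigma^6)$. For $s\leq0$ we can write $g_s=e^sg_0+\sqrt{1-e^{2s}}\,g'$, with $g'$ an independent copy of $g_0$. Hence
\begin{equation}\label{eq:ou}
g_0^Tb_s=e^sI+O(\sigma^3),\qquad\mE(Z_s\mid g_0)=e^{2s}Z_0 .
\end{equation}
By (\ref{eq:Y}) and (\ref{eq:duhamel}),
\[
U_s=Y+\sigma^{-2}\hS^{-1/2}(b_s^Tb_s-I)\hS^{-1/2}=Y+\sigma Z_s+O(\sigma^2).
\]
Then (\ref{eq:taylor}) gives $\Psi_s=\psi(Y)+\sigma D\psi_Y(Z_s)+O(\sigma^2)$. Using (\ref{eq:duhamel}) once more, together with (\ref{eq:ou}),
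\begin{align*}
b_0^Tb_0&=g_0^Tg_0-\sigma^4\int_{-\infty}^0e^s\big(g_0^Tb_s\Psi_s+\Psi_sb_s^Tg_0\big)ds+O(\sigma^8)\\
&=I+\sigma^3Z_0-\sigma^4\psi(Y)-\sigma^5D\psi_Y(\bar Z)+O(\sigma^6),\qquad\bar Z=2\int_{-\infty}^0e^{2s}Z_s\,ds .
\end{align*}
On $\cG$ we have $\|\hS\|\leq2\|W\|$, and so $\hS^{1/2}=(I+\sigma^2Y)^{-1/2}=I-\frac{\sigma^2}2Y+O(\sigma^4)$ there. Also, $(b_0^Tb_0)^{-1}=2I-b_0^Tb_0+O(\sigma^6)$. Consequently, on $\cG$,
\begin{equation}\label{eq:post}
\Sigma=\hS^{1/2}(b_0^Tb_0)^{-1}\hS^{1/2}=\hS+\sigma^4\psi(Y)-\sigma^3\Gamma+O(\sigma^6),
\end{equation}
where
\[
\Gamma=Z_0-\frac{\sigma^2}2(YZ_0+Z_0Y)-\sigma^2D\psi_Y(\bar Z).
\]

\emph{Step 4: conclusion.} By (\ref{eq:ou}), $\mE(\bar Z\mid g_0)=\frac12Z_0$. By Lemma \ref{lem:couple}, we can construct $Z$ from $g_0$ and independent randomness so that $Z_0=Z+O(\sigma^3)$. Thus $\Gamma$ satisfies (\ref{eq:gammacond}) with $\theta=1$. By (\ref{eq:post}), on $\cG$ we have $\tS-\Sigma=\sigma^3(\Gamma+F)+O(\sigma^6)$, with $F$ determined by the data. Lemma \ref{lem:convex} now applies. The function $\psi^{[1]}$ is Lipschitz, so (\ref{eq:Y}), Weyl's inequality, (\ref{eq:ldp}) and $U=O(1)$ give
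\[
\bar K=\int u\rho+\frac12\iint\psi^{[1]}\rho\rho+o(1)=\int u\rho+\frac12\Phi(\rho)+o(1).\qedhere
\]
\end{proof}

\subsection{Matching the upper and lower bounds}\label{sec:match}

We can now prove the two main results. The constants $c_0,c_1$ are defined in (\ref{eq:const}), and the errors in (\ref{eq:risks}).

\begin{theorem}\label{thm:main1}
For every $\eta>0$ there is $C_\eta$ such that, for all $n\geq1$, $r\geq1$ and $d\geq2r$,
\[
\Big|\,\cR(n,r)-2\sqrt{\frac rn}+c_0\Big(\frac rn\Big)^{5/6}\Big|\leq\eta\Big(\frac rn\Big)^{5/6}+C_\eta\Big(\frac rn+\frac1{\sqrt n}\Big).
\]
In particular, if $n/r\to\infty$ and $n/r^{5/2}\to0$, then $\cR(n,r)=2\sqrt{r/n}-(c_0+o(1))(r/n)^{5/6}$.
\end{theorem}

\begin{proof}
The right side of (\ref{eq:ub1}) increases in $r$ once $C_\eta\geq2$. This gives the upper bound.

For the lower bound we may assume that $r$ and $n/r$ are large, since otherwise a large $C_\eta$ makes the claimed bound negative. Fix a small $\eps>0$. Take $\rho$ from Theorem \ref{thm:game}(ii), with $\kappa=\frac12$ and accuracy $\eps$. With $\bar u=\int u\rho$, this means $\bar u+\Phi(\rho)\leq c_0+2\eps$. Put
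\[
w=(r/n)^{1/3},\qquad d'=\big\lfloor r\big(1+(\bar u-3\eps)w\big)\big\rfloor\leq2r .
\]
We use covariances supported on the first $d'$ coordinates. Restricting an estimator to these coordinates does not increase its error. So we may apply Theorem \ref{thm:bayes} in dimension $d'$, where $\sigma^2=(d'/n)^{1/3}=w(1+o(1))$.

Let $\cG$ be the event that $\mathrm{spec}\,U\subset[-\eps,a_++\eps]$, that the least eigenvalue satisfies $u_{\min}\leq\eps$, and that $\tau(U)\geq\bar u-\eps$. By (\ref{eq:ldp}), $\mP(\cG^c)\leq Ce^{-cr}$. On $\cG$ we have $\|\Sigma\|\leq1+2\eps w$, and
\[
r(\Sigma)=\sum_{i=1}^{d'}\frac{1+\sigma^2u_{\min}}{1+\sigma^2u_i}\leq d'\big(1-\sigma^2(\bar u-2\eps)+C\sigma^4\big)\leq r .
\]
Therefore $(1+2\eps w)\,\cR(n,r)\geq\inf_{\tS}\mE(\|\tS-\Sigma\|\mathbf 1_\cG)$.

The median of $\lambda_{\max}(Z)$ is $2+O(r^{-2/3})$ \cite{TW96}. With Gaussian concentration, this gives $\mE\|Z\|\geq2-Cr^{-1/2}$. Furthermore,
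\[
\sigma^3\geq\sqrt{r/n}\,\Big(1+\frac12(\bar u-3\eps)w-Cw^2-C/r\Big).
\]
Theorem \ref{thm:bayes} now gives
\[
\cR(n,r)\geq2\sqrt{\frac rn}\,\Big(1-w\Big(\frac{\bar u+\Phi(\rho)}2+4\eps+o(1)\Big)-\frac C{\sqrt r}\Big).
\]
Taking $\eps\leq\eta/11$ completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:main1} also holds for the loss $\|\tS-\Sigma\|$ over the class $\{\|\Sigma\|\leq1,\ r(\Sigma)\leq r\}$. The upper bound is immediate. For the lower bound, divide the covariances in the proof by $1+2\eps w$.
\end{remark}

\begin{theorem}\label{thm:main2}
For every $\eta>0$ there is $C_\eta$ such that, for all $d\geq C_\eta$, all $n\geq C_\eta d$ and all unitarily invariant norms,
\[
\Big|\,\frac{\cR_\star(n,d)}{\delta_\star(n,d)}-1+c_1\Big(\frac dn\Big)^{1/3}\Big|\leq\eta\Big(\frac dn\Big)^{1/3}.
\]
The upper bound is attained for all the norms simultaneously by version (D) of (\ref{eq:est}), with $\psi=\psi_{1,\eps}$ and $\eps$ depending only on $\eta$.
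\end{theorem}

\begin{proof}
Let $\sigma=(d/n)^{1/6}$. By (\ref{eq:delta}), $\delta_\star(n,d)=\sigma^3\mE\|Z\|_\star(1+O(\sigma^3))$. The upper bound then follows from (\ref{eq:ub2}) and Theorem \ref{thm:game}(i), applied with accuracy $\eta/2$.

For the lower bound, take $\rho$ from Theorem \ref{thm:game}(ii), with $\kappa=1$ and accuracy $\eta/2$. Let $\cG=\{\|\Sigma\|\leq2\}$. Since $U=O(1)$,
\[
\mP(\cG^c)\leq\mP\big(\|U\|>\sigma^{-2}/2\big)\leq C\sigma^6 .
\]
On $\cG$ we have $\|\Sigma\|\leq1+2\sigma^2\max(-u_{\min},0)$. As $a_-=0$, (\ref{eq:ldp}) and $U=O(1)$ give $\mE(\|\Sigma\|\mathbf 1_\cG)\leq1+o(\sigma^2)$. Finally,
\[
\cR_\star(n,d)\;\mE\big(\|\Sigma\|\mathbf 1_\cG\big)\geq\inf_{\tS}\mE\big(\|\tS-\Sigma\|_\star\mathbf 1_\cG\big).
\]
By Theorem \ref{thm:bayes}, the right side is at least $\sigma^3\mE\|Z\|_\star\big(1-\sigma^2(c_1+\eta/2+o(1))\big)$.
\end{proof}

\subsection{Matrix denoising}

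Suppose now that one observes $Y=U+\sigma Z$, where $\sigma$ is known and $U$ is an unknown symmetric matrix with $\|U\|\leq1$. The noise no longer depends on the spectrum, so only the free Fisher information remains in the game.

\begin{theorem}\label{thm:den}
For every $\eta>0$ there is $C_\eta$ such that, for $d\geq C_\eta$, $e^{-d/C_\eta}\leq\sigma\leq1/C_\eta$ and all unitarily invariant norms,
\[
\Big|\,\frac{\inf_{\tilde U}\sup_{\|U\|\leq1}\mE\|\tilde U-U\|_\star}{\sigma\,\mE\|Z\|_\star}-1+\frac{\pi^2}6\sigma^2\Big|\leq\eta\sigma^2 .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $a>1$, and let $\rho$ be uniform on $[-a,a]$. Then $\Phi(\rho)=\pi^2/(3a^2)$, and $2\cH\rho(u)=\frac1a\log\frac{a+u}{a-u}$ on $(-a,a)$. The divided difference of this function is a positive semidefinite kernel, because
\[
\frac{\log x-\log x'}{x-x'}=\int_0^\infty\frac{dt}{(x+t)(x'+t)} .
\]
Let $\psi$ be a smooth compactly supported function that equals $2\cH\rho$ near $[-1,1]$. The argument for (\ref{eq:saddleineq}) shows that every probability measure $\mu$ on $[-1,1]$ satisfies
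\[
\iint\psi^{[1]}d\mu\,d\mu-\frac12\int\psi^2d\mu\geq\frac{\pi^2}{2a^2}-\frac{\pi^2}{3a^2}=\frac{\pi^2}{6a^2}.
\]
Take $\tilde U=Y-\sigma^2(\psi(Y)-\tau(\psi(Y))I)$. By (\ref{eq:taylor}),
\[
(\tilde U-U)/\sigma=Z-\sigma\big(\psi(U)-\tau(\psi(U))I\big)-\sigma^2D\psi_U(Z)+O(\sigma^3+\sigma^2/d).
\]
Apply Theorem \ref{thm:iso} in an eigenbasis of $U$, and choose $a$ close to $1$.

\emph{Lower bound.} Draw $U$ from the prior of Section \ref{sec:prior}, with $[a_-,a_+]\subset(-1,1)$ and $\Phi(\rho)\leq\pi^2/3+\eta$. Now let $\psi=V'$. Given $Y$, the law of $\zeta=(U-Y)/\sigma$ is stationary for
\[
d\zeta_t=-\big(\zeta_t+\sigma\psi(Y+\sigma\zeta_t)\big)dt+\sqrt2\,d\mathcal B_t .
\]
For the stationary solution we have $\zeta_t=O(1)$, and also $Y=O(1)$. Let $Z_t=\sqrt2\int_{-\infty}^te^{s-t}d\mathcal B_s$, which is independent of $Y$. Then
\[
\zeta_t=Z_t-\sigma\int_{-\infty}^te^{s-t}\psi(Y+\sigma\zeta_s)\,ds=Z_t+O(\sigma).
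\]
With (\ref{eq:taylor}), this gives
\[
\zeta_0=-\sigma\psi(Y)+\Gamma+O(\sigma^3),\qquad\Gamma=Z_0-\sigma^2D\psi_Y\Big(\int_{-\infty}^0e^sZ_s\,ds\Big).
\]
Since $\mE(Z_s\mid Z_0)=e^sZ_0$, condition (\ref{eq:gammacond}) holds with $\theta=0$ and with $Z_0$ in the role of $Z$. Apply Lemma \ref{lem:convex} with $\cG=\{\|U\|\leq1\}$. By (\ref{eq:ldp}) and $Y=U+O(\sigma)$, we have $\bar K=\frac12\Phi(\rho)+o(1)$. Moreover, $\sqrt{\mP(\cG^c)}\leq e^{-cd/2}\leq\sigma^3$ when $C_\eta$ is large.
\end{proof}

\subsection{Practical utilization}

The estimator (\ref{eq:est}) requires one eigendecomposition of $\hS$. It keeps the eigenvectors and pulls together the eigenvalues within relative distance of order $\hat\sigma^2$ from the largest one. No estimate of the population spectrum is needed. Letting $\eps$ tend to zero slowly enough gives a single sequence of estimators that attains $c_0$ in version (E), and $c_1$ in version (D).

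Theorem \ref{thm:main2} and (\ref{eq:delta}) also express the gain as a number of samples. Let $d\to\infty$ and $n/d\to\infty$. To match the minimax error available from $n$ observations, the sample covariance needs
\[
n+(2c_1+o(1))\,d^{1/3}n^{2/3}\qquad(2c_1\approx4.25)
\]
observations. This count is the same for the spectral, Frobenius, nuclear and all other unitarily invariant norms. The excess is of larger order than $d$.

These statements compare worst-case errors. We do not claim that (\ref{eq:est}) improves on $\hS$ at every $\Sigma$. We have also not computed the constants $C_\eta$, so the theorems do not say how large $n/d$ must be for the expansions to be numerically accurate.

\section{Conclusion}

We determined the minimax error of Gaussian covariance estimation to second order in the oversampled regime. For the spectral norm and effective rank at most $r$, with $d\geq2r$ and $r\ll n\ll r^{5/2}$, it equals $2\sqrt{r/n}-(c_0+o(1))(r/n)^{5/6}$. For $n\gg d\gg1$, the largest possible worst-case improvement over the sample covariance is the fraction $(c_1+o(1))(d/n)^{1/3}$, in every unitarily invariant norm. In both cases the lower bound comes from spectra with a square-root density in a thin window below $\|\Sigma\|$. The shrinker that matches it is built from the Hilbert transform of that density.

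Our results do not give the exact minimax error at a fixed ratio $n/d$, and they do not cover non-Gaussian data.

\end{document}
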